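\documentclass{article}
\usepackage{parskip,amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{The cluster expansion of relaxed alloys converges uniformly in correlation order for stable anharmonic potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we prove a convergence theorem for the cluster expansion of relaxed alloys. We assume a finite-range potential with Lipschitz forces whose energy is strongly convex in the strain, uniformly over decorations. The size mismatch need not be small. We add one potential-independent tensor, the transfer-current matrix of the lattice, to the tensor cluster expansion (TCE). Finitely many tree contractions then approximate the relaxed energy, and the relaxed average of any Lipschitz local descriptor, to any accuracy, with one set of coefficients for all decorations of all supercells. The same holds for the classical vibrational free energy and the broadened vibrational spectrum at a fixed temperature, in supercells that are large in every direction. At zero temperature, the best expansion of order $m$ has error $O((\log m)^{-c})$, independently of the cell size. For smooth potentials with chemical contrast $\delta$, the energy error is $O(\delta^{m+1})$. An example shows that finite-range clusters do not suffice, even when all pair correlations are added as in the mixed-space cluster expansion. The zero-temperature results apply to any smooth multi-ACE (MACE) potential with uniformly stable phonons, on the decorations whose relaxed strain stays small.
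\end{abstract}

\section{Introduction}

The cluster expansion \cite{sdg} writes the energy of an alloy as a linear combination of cluster counts on an ideal lattice. In practice it is fitted to relaxed energies, so it has to account for displacements that its features do not contain. Off-lattice potentials, such as the atomic cluster expansion (ACE) \cite{drautz} and MACE \cite{mace}, treat those displacements explicitly at a higher cost.

Jeffries, Martinez and Zarkadoula \cite{jmz} recently connected the two descriptions. They extended TCE to arbitrary correlation order and proved that, at ideal positions and for suitable weights, TCE features lie in the span of MACE features. They then used the cheaper TCE features to select training structures for a potential that predicts vibrational spectra. As they point out, what matters for this purpose is that the two descriptions carry approximately the same information. This calls for the opposite inclusion. Do on-lattice counts determine what an off-lattice potential produces after the atoms have relaxed and begun to vibrate?

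For energies, this is the long-standing question of whether the cluster expansion converges under relaxation. Laks et al.\ \cite{laks} showed that a finite-range expansion fails for long-period mismatched superlattices, and introduced the mixed-space expansion, which adds long-range pair and constituent-strain terms. Later work found long-range strain interactions that are not pairwise, and modeled them perturbatively or harmonically \cite{shchyglo,zhuravlev}. Nguyen et al.\ \cite{nguyen} gave an empirical criterion for breakdown and noted the lack of a rigorous one. The difficulty is uniformity. An expansion containing all clusters of a given supercell is exact, but its order grows with the number of atoms.

The closest rigorous results concern other settings. Thomas, Chen and Ortner \cite{tco} proved exponential convergence in body order for tight-binding energies at prescribed nuclear positions. For linear composites, a Neumann series expresses the effective moduli through multipoint correlations \cite{brown,milton}, and H-measures give the second-order term at small contrast \cite{tartar}. Nonlinear convex problems can be solved by Fourier-preconditioned iterations \cite{ms}, which can be unrolled into neural networks \cite{marwah}. Those networks are not polynomials in the occupations. We know of no earlier result that bounds the correlation order needed for an anharmonic relaxed energy independently of the supercell.

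In this work, we prove such a bound for finite-range potentials that have Lipschitz forces and are uniformly strongly convex in the strain. We first show that TCE becomes complete for these potentials once a single long-range tensor is added, both at zero temperature and, in large supercells, at positive temperature. We then give zero-temperature rates in the correlation order, and show by example that long-range terms beyond pairs are necessary. Lastly, we obtain a zero-temperature pre-screening guarantee that holds for a whole class of potentials at once.

\section{Theory}

We index the unit cells of the parent crystal by $\Z^d$, with finitely many sites per unit cell. A supercell is a finite quotient $\Omega=\Z^d/\Gamma$. It has $N$ unit cells, and $\ell(\Omega)$ denotes the length of the shortest nonzero vector of $\Gamma$. An \emph{alloy} $\sigma$ is a supercell together with a choice of species, from a fixed finite set, on each site. The occupation variable $X_{s\alpha}(x)$ is $1$ if site $s$ of unit cell $x$ has species $\alpha$, and $0$ otherwise. Functions on $\Omega$ are identified with periodic functions on $\Z^d$, and
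\begin{equation}
\av{f}=\frac1N\sum_{x\in\Omega}f(x),\qquad \|f\|_p=\av{|f|^p}^{1/p}.
\end{equation}

Let $\nabla_af(x)=f(x+e_a)-f(x)$. The additional tensor is
\begin{equation}
R_{ab}=\nabla_a\Big(\sum_{j}\nabla_j^*\nabla_j\Big)^{-1}\nabla_b^*,\qquad 1\le a,b\le d,
\end{equation}
where the inverse acts on functions of mean zero. Its Fourier symbol is $q_a\bar q_b/|q|^2$ with $q_a=\mathrm e^{\iu k_a}-1$, and is zero at $k=0$. The matrix $R=(R_{ab})$ is the orthogonal projection onto gradients, known as the transfer-current matrix \cite{bp}. It depends only on the supercell, and it satisfies
\begin{equation}\label{eq:trace}
\sum_aR_{aa}f=f-\av f .
\end{equation}

A \emph{field} is a rule that assigns to each alloy a function on its supercell. The \emph{tree fields} are those built from $1$ and the $X_{s\alpha}$ by finitely many pointwise products, lattice shifts and applications of the $R_{ab}$. A \emph{tree count} is the average $\av f$ of a tree field, and its \emph{order} is the number of factors $X$. For example,
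\begin{equation}
\av{(R_{11}X)^3}=\frac1N\sum_{x,y_1,y_2,y_3}\ \prod_{j=1}^3R_{11}(x,y_j)X(y_j)
\end{equation}
is a tree count of order three. A neighbor-shell adjacency tensor is a sum of shifts between sublattices, so the per-cell TCE counts of Ref.~\cite{jmz} are combinations of tree counts without $R$. Any fixed tree count can be evaluated in $O(N\log N)$ operations by fast Fourier transforms.

A conventional cluster expansion of order $m$, with no restriction on range, is a polynomial of degree at most $m$ in the occupation variables. For a function $\Phi$ of the alloy, we define its best uniform error as
\begin{equation}
\mathcal E_m(\Phi)=\sup_\Omega\ \inf_{\deg Q\le m}\ \max_{\sigma\text{ on }\Omega}|\Phi(\sigma)-Q(\sigma)|.
\end{equation}
Averaging $Q$ over lattice symmetries that preserve $\Phi$ does not increase the error. A tree count of order $m$ is such a polynomial on every supercell.

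\section{Methods}\label{sec:methods}

We write the displacement of one reference atom in unit cell $x$ as $Yx+u(x)$, with $u$ periodic. The vector $p(x)$ collects the remaining coordinates of the unit cell, such as the displacements of its other atoms relative to the reference atom. The strain is
\begin{equation}
z=(Y+\nabla u,\ p).
\end{equation}
The homogeneous part $Y$ ranges over a fixed linear space of matrices, which is $\{0\}$ for a fixed cell and the symmetric strains for a relaxed cell. Let $\mathcal Z$ be the space of all such $z$ on $\Omega$. The orthogonal projection $P$ onto $\mathcal Z$ acts by $R$ on the gradient components, projects their mean onto the allowed $Y$, and leaves $p$ unchanged. By Eq.~\eqref{eq:trace}, each entry of $P$ is a fixed linear combination of the identity and the $R_{ab}$.

A \emph{local function} of $\sigma$ and $z$ is a field whose value at $x$ is a fixed function of the restrictions of $\sigma$ and $z$ to $x+W$, for a finite window $W\subset\Z^d$. We call it Lipschitz if it is globally Lipschitz in $z$ for each pattern of $\sigma$. The energy per unit cell is $E(\sigma,z)=\av{V(\sigma,z)}$, where $V$ is a local function. We call $V$ \emph{stable} if:
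\begin{itemize}
\item[(A1)] $V$ is differentiable in $z$, with a globally Lipschitz gradient.
\item[(A2)] For some $\lambda>0$, the function $E(\sigma,z)-\frac\lambda2\|z\|_2^2$ is convex on $\mathcal Z$ for every alloy.
\end{itemize}
Convexity is required only of the total energy, and the forces at $z=0$ may be arbitrarily large. We write $z^*$ for the minimizer and $G(\sigma,z)$ for the gradient of $NE$ with respect to the values of $z$. Thus $G$ is a Lipschitz local function and $PG(\sigma,z^*)=0$.

An \emph{observable} is a local function $\varphi$ such that
\begin{equation}\label{eq:obs}
|\varphi(\sigma,z)-\varphi(\sigma,z')|\le C(1+|z|+|z'|)\,|z-z'|,
\end{equation}
where $|\cdot|$ is the norm on the window. Examples are $V$ itself and any Lipschitz descriptor. For $\theta=k_BT>0$, let $\Ex_\theta$ be the expectation under the density on $\mathcal Z$ proportional to $\mathrm e^{-NE/\theta}$, and define
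\begin{equation}
\Phi_\theta=\Ex_\theta\av{\varphi(\sigma,z)},\qquad
\mathcal F_\theta=-\frac\theta N\log\frac{\int_{\mathcal Z}\mathrm e^{-NE/\theta}\,\mathrm dz}{\int_{\mathcal Z}\mathrm e^{-N\|z\|_2^2/2\theta}\,\mathrm dz}.
\end{equation}
The denominator does not depend on the decoration. At zero temperature, $\Phi_0=\av{\varphi(\sigma,z^*)}$ and $\mathcal F_0=E(\sigma,z^*)$.

For the dynamics, the atomic velocities $v$ satisfy $\dot z=Dv$ for a fixed finite-difference operator $D$. Newton's equation is $\mu\dot v=-D^*G(\sigma,z)$, where the diagonal matrix $\mu$ holds the species-dependent masses. We start from the thermal distribution of $z$ and Maxwellian velocities. The velocity autocorrelation and the vibrational spectrum with broadening $\gamma>0$ are
\begin{equation}
\mathcal V_\theta(t)=\Ex\av{v(0)\cdot\mu v(t)},\qquad
\mathcal S_\theta(\omega)=\int_0^\infty\mathcal V_\theta(t)\cos(\omega t)\,\mathrm e^{-\gamma t^2}\,\mathrm dt .
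\end{equation}

A MACE potential is not globally convex, but a standard cutoff brings it into this setting (compare the convexification in Ref.~\cite{ns}). Suppose that $V$ is a $C^2$ local function near $z=0$, as a smooth finite-cutoff potential is. Suppose also that its phonons are uniformly stable, meaning that the Hessian of $E$ at $z=0$ is at least $2\lambda$ on $\mathcal Z$ for every alloy. Let $V_2$ be the quadratic Taylor polynomial of $V$, let $\chi$ be a smooth compactly supported function equal to $1$ on the unit ball, and put
\begin{equation}
\widetilde V=V_2+\chi(z/\rho)\,(V-V_2).
\end{equation}
The Hessian of the last term tends uniformly to zero as $\rho\to0$, so $\widetilde V$ is stable for small $\rho$. Any equilibrium of $V$ with $|z|<\rho$ in every window is a critical point for $\widetilde V$, and hence is its minimizer. A smooth descriptor can be cut off in the same way. Therefore, the zero-temperature approximations below hold for the unmodified potential and descriptors on all decorations that have such an equilibrium.

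Throughout, $C$ and $c$ denote positive constants that never depend on the alloy or its supercell.

\section{Results}

Our main result is that the tree counts form a complete set of features.

\begin{theorem}\label{thm:complete}
Let $V$ be stable, let $\varphi$ be an observable, and let $\epsilon>0$.

(a) Let $\Phi$ be $\mathcal F_0$ or $\Phi_0$. There are finitely many tree counts $t_j$ and real numbers $J_j$ such that, for every decoration of every supercell,
\begin{equation}\label{eq:main}
\Big|\Phi(\sigma)-\sum_jJ_j\,t_j(\sigma)\Big|\le\epsilon .
\end{equation}

(b) Fix $\theta>0$, $t$, $\omega$ and $\gamma>0$, and let $\Phi$ be one of $\mathcal F_\theta$, $\Phi_\theta$, $\mathcal V_\theta(t)$ and $\mathcal S_\theta(\omega)$. There are finitely many $t_j$ and $J_j$, and a length $\ell_0$, such that Eq.~\eqref{eq:main} holds for every decoration of every supercell with $\ell(\Omega)\ge\ell_0$.
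\end{theorem}

The condition on $\ell(\Omega)$ is natural, since repeating a small cell changes its phonon sampling but not its tree counts. Part (a) implies that $\mathcal E_m(\Phi_0)\to0$. The next theorem gives a rate without any further assumption.

\begin{theorem}\label{thm:rate}
For a stable $V$ and an observable $\varphi$, there are $C,c>0$ such that
\begin{equation}
\mathcal E_m(\Phi_0)\le C(\log m)^{-c}\qquad(m\ge2).
\end{equation}
In particular, this holds for the relaxed energy $\mathcal F_0$.
\end{theorem}

When the species are chemically similar, each additional order gains a power of the contrast. Let $w(x)$ list fixed parameter vectors of the species in unit cell $x$, so that $w$ is linear in $X$.

\begin{theorem}\label{thm:small}
Let $V=U(\delta w,z)$, where $U$ is a smooth function of the values on a finite window. Assume that each derivative of $U$ grows at most polynomially in $z$, uniformly for bounded first argument. Assume that $V$ is stable with the same $\lambda$ for $0\le\delta\le\delta_0$, and that $z^*=0$ at $\delta=0$. Then, for every $m\ge1$,
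\begin{equation}
\mathcal E_m(\mathcal F_0)\le C_m\,\delta^{m+1}\qquad(0\le\delta\le\delta_0).
\end{equation}
\end{theorem}

Long-range terms beyond pairs cannot be dropped. Take the square lattice with two species, $s=X_A-X_B$, planar displacements and a fixed cell. Let $g$ be smooth and compactly supported, with $|g''|\le\frac12$ and $g(t)=t^3$ near $0$. The potential
\begin{equation}\label{eq:example}
V=\tfrac12|z-\delta sI|^2+g(z_{11})+g(z_{22}),\qquad z=\nabla u,
\end{equation}
describes a size mismatch with anharmonic bonds, and it is stable with $\lambda=\frac12$.

\begin{proposition}\label{prop:nogo}
For the potential in Eq.~\eqref{eq:example} and all small $\delta>0$, there are pairs of alloys $\sigma_n,\sigma_n'$ on common supercells with the following properties. They have the same composition and the same pair correlations at every separation. The frequencies of any fixed finite pattern in them differ by $O(1/n)$. Their energies satisfy $\mathcal F_0(\sigma_n)-\mathcal F_0(\sigma_n')\ge\delta^3$ for all large $n$.
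\end{proposition}

Consider a model that depends uniformly continuously on finitely many pattern frequencies, and arbitrarily on the supercell and the pair correlations. By the proposition, its worst-case error is at least $\delta^3/2$. This covers TCE with any finite set of topologies, as well as the mixed-space expansion. It also shows that the exponent in Theorem~\ref{thm:small} is sharp for $m=2$.

Finally, one feature vector can pre-screen for many potentials at once. Let $\mathcal K$ be the class of all pairs $(V,\varphi)$ with $V$ stable and with a common window, a common $\lambda$, common constants in (A1) and Eq.~\eqref{eq:obs}, and a common bound on $V$, $\nabla V$ and $\varphi$ at $z=0$.

\begin{corollary}\label{cor:screen}
For each $\epsilon>0$ there are a finite vector $\mathbf t$ of tree counts and an integer $k$, depending only on $\mathcal K$ and $\epsilon$, with the following property. In any finite pool of alloys, of any cell sizes, select $k$ members (or all, if there are fewer) by farthest-point sampling of $\mathbf t$ in the maximum norm. Then each pool member $\sigma$ has a selected member $\sigma'$ with $|\Phi_0(\sigma)-\Phi_0(\sigma')|\le3\epsilon$, simultaneously for all $(V,\varphi)\in\mathcal K$.
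\end{corollary}

In particular, if two potentials in the class have relaxed energies within $\epsilon$ of each other on the selected structures, then they are within $7\epsilon$ on the whole pool. We outline the proofs in Sec.~\ref{sec:outline} and give them in Secs.~\ref{sec:full}--\ref{sec:example}.

\section{Discussion}

These results separate two truncations that are usually made together. For stable potentials, truncation in correlation order has an error that tends to zero uniformly. Truncation in range can leave an error that no choice of coefficients removes. The information missing from finite-range counts is carried by one tensor, which can be applied without knowing the elastic constants or the potential. In this sense, Theorem~\ref{thm:complete} supplies the converse to the inclusion of Ref.~\cite{jmz}, for arbitrary fixed weights and for relaxed or thermal positions.

The main limitation is (A2). It excludes buckling and reconstructive transitions. It also excludes the flexural modes of a free-standing monolayer, so the monolayers of Ref.~\cite{jmz} are covered only if their heights are constrained or bound to a support. At positive temperature, a nonconvex potential is covered only after it has been replaced by $\widetilde V$.

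A second limitation is quantitative. We do not claim that the rate in Theorem~\ref{thm:rate} is sharp. Its proof uses polynomials more general than tree counts, and we have no useful bound on the number of trees in Theorem~\ref{thm:complete} or on $k$ in Corollary~\ref{cor:screen}. That corollary concerns farthest-point sampling, and not the greedy log-determinant rule of Ref.~\cite{jmz}. For applications, Theorem~\ref{thm:small} and Proposition~\ref{prop:nogo} suggest adding long-range three-body terms first.

\section{Conclusions}

We have proved that, for finite-range potentials with Lipschitz forces and uniform strong convexity, the cluster expansion of relaxed alloys converges in correlation order, uniformly in the decoration and the cell size. Tree contractions with the transfer-current matrix give a potential-independent spanning family for the relaxed energy and descriptors and, in large supercells, for the classical free energy and vibrational spectrum.

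\appendix
\section{Appendix}

\subsection{Outline of proof}\label{sec:outline}

The relaxed strain is the limit of an iteration of Moulinec--Suquet type \cite{ms}, which alternates a local nonlinearity with the projection $P$. Replacing each nonlinearity by a polynomial produces trees, as in the analysis of message-passing algorithms \cite{blm}. However, the Weierstrass theorem does not apply directly. For $d\ge2$, the strain near a sharp corner of a precipitate can grow logarithmically with its size, so no fixed interval contains it. We use instead that $R$ maps bounded fields to fields with exponential tails, which is just enough for polynomials to be dense. Truncating after each step keeps the tails from getting heavier.

At positive temperature, averaging over thermal noise would join the leaves of the trees into loops. We avoid loops by showing that $R$ can be cut off at a finite range when it acts on fluctuations. For the rate, we damp each Taylor polynomial by a polynomial in a martingale square function, using an exponential inequality of Chang--Wilson--Wolff type \cite{cww}.

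\subsection{Full proof}\label{sec:full}

We prove Theorem~\ref{thm:complete} and Corollary~\ref{cor:screen}. The first lemma is the periodic form of the Calder\'on--Zygmund estimates. It applies to the identity and to each $R_{ab}$. We write $f_B$ for the average of $f$ over a set $B$.

\begin{lemma}\label{lem:cz}
Let $K$ be a Fourier multiplier whose symbol is smooth on the torus away from $k=0$, satisfies $|\partial^\beta\widehat K(k)|\le C_\beta|k|^{-|\beta|}$ for all $\beta$, and has a fixed value at $k=0$. Then, on every supercell,
\begin{align}
\|Kf\|_p&\le Cp\,\|f\|_p\qquad(2\le p<\infty),\label{eq:lp}\\
\sum_{x\in B}|Kf(x)-(Kf)_B|^2&\le C|B|\max|f|^2\label{eq:bmo}
\end{align}
for each box $B\subset\Z^d$ whose side lengths are within a factor $3$ of each other.
\end{lemma}

\begin{proof}
The mode $k=0$ contributes a multiple of $\av f$, which satisfies both bounds. Split the rest of the symbol smoothly into pieces supported where $|k|\asymp2^{-j}$, $j\ge0$. Integration by parts shows that their kernels on $\Z^d$ obey
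\[
|K_j(x)|+2^j|\nabla K_j(x)|\le C2^{-jd}(1+2^{-j}|x|)^{-d-2}.
\]
Thus $K^J=\sum_{j\le J}K_j$ is summable. Uniformly in $J$, it is bounded on $\ell^2(\Z^d)$ and satisfies $|\nabla K^J(x)|\le C(1+|x|)^{-d-1}$. The Calder\'on--Zygmund theorem \cite{stein} says that such a convolution is of weak type $(1,1)$. Interpolation and duality then give the bound $Cp$ on $\ell^p(\Z^d)$. Applying this to a periodic $f$ restricted to growing cubes gives Eq.~\eqref{eq:lp} for $K^J$.

For Eq.~\eqref{eq:bmo}, split $f$ into its parts inside and outside a concentric ball of radius $C|B|^{1/d}$. The $\ell^2$ bound handles the inner part. By the gradient bound, the image of the outer part varies by at most $C\max|f|$ over $B$. Finally, on a given supercell, $K^J$ agrees with $K$ on all nonzero modes once $J$ is large.
\end{proof}

\subsubsection{Zero temperature}

For a field $f$, let $\tn f_p=\sup_\sigma\|f\|_p$, with the supremum over all alloys. By Eq.~\eqref{eq:lp} and H\"older's inequality, these norms are finite for tree fields when $p<\infty$. Let $\mathcal A$ be the set of fields that, for every $p<\infty$, are $\tn\cdot_p$-limits of linear combinations of tree fields. The same two inequalities show that $\mathcal A$ is an algebra, closed under shifts and the $R_{ab}$. Let $\mathcal B$ consist of the uniformly bounded members of $\mathcal A$, and let $\mathcal C$ be the closure of $\mathcal B$ in $\tn\cdot_2$. Vector fields belong to these spaces if their components do.

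For $\rho\ge1$, let $\Delta_\rho$ be the triangle wave of period $4\rho$ that equals the identity on $[-\rho,\rho]$. It satisfies
\begin{equation}\label{eq:triangle}
|\Delta_\rho(t)|\le\min(|t|,\rho),\qquad|\Delta_\rho(t)-t|\le2t^2/\rho .
\end{equation}

\begin{lemma}\label{lem:closure}
The space $\mathcal C$ is closed under Lipschitz local functions and under the $R_{ab}$. If $z\in\mathcal C$ and $\varphi$ is an observable, then $\av{\varphi(\sigma,z)}$ is a uniform limit of linear combinations of tree counts.
\end{lemma}

\begin{proof}
The indicator of a pattern of $\sigma$ is a product of shifted occupation variables. By the Weierstrass theorem, $\mathcal B$ is therefore closed under continuous local functions. Taking limits gives the closure of $\mathcal C$ under Lipschitz local functions. It also gives the last assertion, since Eq.~\eqref{eq:obs} implies
\begin{equation}\label{eq:cs}
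|\av{\varphi(\sigma,z)}-\av{\varphi(\sigma,z')}|\le C(1+\|z\|_2+\|z'\|_2)\,\|z-z'\|_2 .
\end{equation}

As $R_{ab}$ is bounded in $\tn\cdot_2$, it remains to show that $\eta=R_{ab}f$ lies in $\mathcal C$ when $f\in\mathcal B$ and $|f|\le1$. We know that $\eta\in\mathcal A$, and Eq.~\eqref{eq:lp} gives $\tn{\eta^j}_p\le(Cpj)^j$ for $j\ge1$. Fix $p\ge2$. Call $\nu\in\R$ admissible if $\eta^k\mathrm e^{\iu\nu\eta}$ is a $\tn\cdot_p$-limit of complex polynomials in $\eta$ for every $k\ge0$. Clearly $0$ is admissible. The series
\begin{equation}
\eta^k\mathrm e^{\iu(\nu+h)\eta}=\sum_{j\ge0}\frac{(\iu h)^j}{j!}\,\eta^{k+j}\mathrm e^{\iu\nu\eta}
\end{equation}
converges in $\tn\cdot_p$ for $|h|<1/(\mathrm eCp)$, a radius independent of $k$ and $\nu$. Hence every $\nu$ is admissible.

Since $p$ was arbitrary, every real trigonometric polynomial in $\eta$ lies in $\mathcal B$. By uniform approximation, so does $\Delta_\rho(\eta)$. By Eq.~\eqref{eq:triangle}, $\tn{\Delta_\rho(\eta)-\eta}_2\le2\tn\eta_4^2/\rho\to0$, so $\eta\in\mathcal C$.
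\end{proof}

Let $L>\lambda$ be a Lipschitz constant for $G$ in $\|\cdot\|_2$. For $0<h\le\lambda/L^2$ and $z,z'\in\mathcal Z$, assumption (A2) gives
\begin{equation}\label{eq:contract}
\|(z-hPG(\sigma,z))-(z'-hPG(\sigma,z'))\|_2\le(1-h\lambda/2)\,\|z-z'\|_2 .
\end{equation}
Indeed, the square of the left side is at most $(1-2h\lambda+h^2L^2)\|z-z'\|_2^2$. Also, $\|z^*\|_2\le\|G(\sigma,0)\|_2/\lambda\le C$. The iterates $z_0=0$, $z_{k+1}=z_k-hPG(\sigma,z_k)$ thus converge to $z^*$ in $\tn\cdot_2$. They lie in $\mathcal C$ by Lemma~\ref{lem:closure}, so $z^*\in\mathcal C$. This proves Theorem~\ref{thm:complete}(a).

\subsubsection{Positive temperature}

Let $\xi$ be a countable family of independent standard Gaussian variables at each $x\in\Omega$. For fields that also depend on $\xi$, define the seminorm
\begin{equation}
\tn f_*=\limsup_{\ell(\Omega)\to\infty}\ \max_{\sigma\text{ on }\Omega}\big(\Ex\|f\|_2^2\big)^{1/2}.
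\end{equation}
Call a field \emph{elementary} if it is a bounded Lipschitz local function of $\sigma$, finitely many fields of $\mathcal C$, and finitely many components of $\xi$. Let $\mathcal D$ be the closure of the elementary fields in $\tn\cdot_*$. It contains $\mathcal C$ and the components of $\xi$, and it is closed under Lipschitz local functions.

Once $\ell(\Omega)$ exceeds the diameter of the window, the noise variables entering an elementary field at $x$ are independent. Its expectation is then a fixed Lipschitz local function of fields of $\mathcal C$. This has two consequences:
\begin{itemize}
\item[(i)] If $f\in\mathcal D$, then $\Ex f$ is a $\tn\cdot_*$-limit of fields of $\mathcal C$.
\item[(ii)] If $z\in\mathcal D$ and $\varphi$ is an observable, then $\Ex\av{\varphi(\sigma,z)}$ can be approximated as in Theorem~\ref{thm:complete}(b).
\end{itemize}
For (ii), replace $z$ by an elementary field using Eq.~\eqref{eq:cs}, note that $\varphi$ of an elementary field is elementary, and apply Lemma~\ref{lem:closure}.

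\begin{lemma}\label{lem:noise}
Let $f\in\mathcal D$ depend on finitely many components of $\xi$. Suppose that the map $\xi\mapsto f$ is Lipschitz in the Euclidean norms, with a constant $L_f$ independent of the alloy. Then $R_{ab}f\in\mathcal D$.
\end{lemma}

\begin{proof}
Each coefficient of $f$ in the orthonormal Fourier basis is an $L_f$-Lipschitz function of $\xi$. By the Gaussian Poincar\'e inequality, its variance is at most $2L_f^2$. For any multiplier $K$, Parseval's identity then gives
\begin{equation}\label{eq:poincare}
\Ex\|K(f-\Ex f)\|_2^2\le\frac{2L_f^2}{N}\sum_k|\widehat K(k)|^2,
\end{equation}
where $k$ runs over the wavevectors of $\Omega$. These equidistribute on the torus as $\ell(\Omega)\to\infty$, because $\sum_k\mathrm e^{\iu k\cdot x}=0$ for $0<|x|<\ell(\Omega)$.

Let $R'$ be a finite-range convolution given by a partial Fourier sum of the symbol of $R_{ab}$. That symbol is bounded and continuous away from $0$. For $K=R_{ab}-R'$, the right side of Eq.~\eqref{eq:poincare} therefore tends to a multiple of $\int|\widehat K|^2$, which can be made arbitrarily small. Now write
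\[
R_{ab}f=R_{ab}\Ex f+R'(f-\Ex f)+K(f-\Ex f).
\]
The first two terms lie in $\mathcal D$ by (i) and Lemma~\ref{lem:closure}, and the third is arbitrarily small in $\tn\cdot_*$.
\end{proof}

Consider the discrete Langevin iteration
\begin{equation}
z_0=0,\qquad z_{k+1}=z_k-hPG(\sigma,z_k)+\sqrt{2\theta h}\,P\xi_k,
\end{equation}
where each $\xi_k$ consists of fresh components of $\xi$. By induction, $z_k$ is Lipschitz in $\xi$ uniformly over alloys, and $z_k\in\mathcal D$ by Lemma~\ref{lem:noise}.

We compare it, by the usual coupling \cite{dalalyan}, with the stationary solution of $\mathrm dZ=-PG(\sigma,Z)\,\mathrm dt+\sqrt{2\theta}\,P\,\mathrm dB$. The law of $Z_t$ is the thermal distribution, and we take $\sqrt h\,\xi_k=B_{(k+1)h}-B_{kh}$. Integration by parts and (A2) give
\begin{equation}\label{eq:moment}
\lambda\,\Ex\|Z_t-z^*\|_2^2\le\Ex\av{(Z_t-z^*)\cdot G(\sigma,Z_t)}=\theta\dim\mathcal Z/N\le C.
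\end{equation}
It follows that $\Ex\|Z_{t+t'}-Z_t\|_2^2\le Ch$ for $0\le t'\le h\le1$. Hence $Z_{kh}$ obeys the recursion for $z_k$ up to an error of root mean square $Ch^{3/2}$ per step. By Eq.~\eqref{eq:contract},
\begin{equation}\label{eq:coupling}
\big(\Ex\|z_k-Z_{kh}\|_2^2\big)^{1/2}\le C(1-h\lambda/2)^k+C\sqrt h .
\end{equation}
Choose $h$ small and then $k$ large. Together with Eq.~\eqref{eq:cs} and (ii), this proves the claim for $\Phi_\theta$.

For the free energy, let $\mathcal F(r)$ correspond to the potential $rV+(1-r)|z(x)|^2/2$, with $0\le r\le1$. These potentials are stable with uniform constants, and $\mathcal F(0)=0$. The derivative $\mathcal F'(r)$ is a thermal average of the observable $V-|z(x)|^2/2$. It is uniformly bounded by Eq.~\eqref{eq:moment}, and it is monotone because $\mathcal F$ is concave. Riemann sums with $n$ equally spaced nodes therefore approximate $\mathcal F_\theta=\int_0^1\mathcal F'(r)\,\mathrm dr$ within $C/n$, and each term is covered by the result for $\Phi_\theta$.

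For the dynamics, the right side of Newton's equations is a Lipschitz local function of $(z,v)$. By Gr\"onwall's inequality, the flow up to time $t$ is uniformly Lipschitz in $\|\cdot\|_2$. Likewise, Euler's method with step $h'$ has error at most $Ch'(1+\|z(0)\|_2+\|v(0)\|_2)$. Start Euler's method from $z_k$ and $v(0)=\sqrt\theta\,\mu^{-1/2}\xi'$, with fresh noise $\xi'$. All its iterates lie in $\mathcal D$, and $v(0)\cdot\mu v(t)$ is an observable of the pair $(v(0),v(t))$. Eq.~\eqref{eq:coupling} and (ii) give the claim for $\mathcal V_\theta(t)$.

The exact flow preserves the initial distribution, so Eq.~\eqref{eq:moment} bounds $\mathcal V_\theta$ and its time derivative uniformly. Thus $\mathcal S_\theta(\omega)$ is a uniform limit of finite Riemann sums. This completes the proof of Theorem~\ref{thm:complete}.

\subsubsection{Pre-screening}

We first show that the functions $\Phi_0$ arising from $\mathcal K$ form a compact set in the uniform norm. By the Arzel\`a--Ascoli theorem, every sequence in $\mathcal K$ has a subsequence along which $V_j$, $\nabla V_j$ and $\varphi_j$ converge locally uniformly. The limit $(V,\varphi)$ lies in $\mathcal K$. Its relaxed strain $z^*$ belongs to $\mathcal C$, so it is a $\tn\cdot_2$-limit of bounded fields $z'$. Comparing through $z'$, and using the common Lipschitz constants, we find that $\tn{G_j(\sigma,z^*)-G(\sigma,z^*)}_2\to0$ and that $\av{\varphi_j(\sigma,z^*)}\to\av{\varphi(\sigma,z^*)}$ uniformly. By (A2),
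\[
\lambda\|z_j^*-z^*\|_2\le\|G_j(\sigma,z^*)-G(\sigma,z^*)\|_2 .
\]
With Eq.~\eqref{eq:cs}, this proves compactness.

Apply Theorem~\ref{thm:complete}(a), with accuracy $\epsilon/2$, to a finite $\epsilon/2$-net of this set. We obtain a finite vector $\mathbf t$ and a number $A$ such that every $\Phi_0$ is within $\epsilon$ of some $\mathbf J\cdot\mathbf t$ with $\sum_j|J_j|\le A$. The values of $\mathbf t$ are bounded, so an $\epsilon/A$-separated set of them has fewer than some number $k$ of elements. After $k$ farthest-point selections, each pool member is therefore within $\epsilon/A$ of a selected one. Their values of $\Phi_0$ differ by at most $\epsilon+A(\epsilon/A)+\epsilon$, which proves Corollary~\ref{cor:screen}.

\subsection{Rate of convergence}\label{sec:rate}

We prove Theorem~\ref{thm:rate}. Every supercell can be repeated to fill a cube, since $N\Z^d\subset\Gamma$. By uniqueness of the minimizer, this does not change $\Phi_0$, and a polynomial on the cube restricts to one of no higher degree on the original cell. We may therefore assume that $\Omega$ is a cube.

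Bisect the cube repeatedly, always cutting a longest side as evenly as possible, until single unit cells remain. The sides of each box are within a factor $3$ of each other, and each half contains at least a third of its parent. For a real function $\eta$ and a box $B$ that is cut, let $\delta_B$ be the difference of the averages of $\eta$ over its two halves. Define
\begin{equation}
\tau(\eta)(x)=\sum_{B\ni x}\delta_B^2 .
\end{equation}
This is a quadratic form in $\eta$, and $\sqrt\tau$ is sublinear. For a uniformly random $x$, the averages of $\eta$ over the successive boxes containing $x$ form a martingale. Given $B$, its next increment takes two values that differ by $|\delta_B|$, and each has modulus at least $|\delta_B|/3$. Hoeffding's lemma, applied at each step, gives
\begin{equation}\label{eq:hoeffding}
\big\langle\exp\big(t(\eta-\av\eta)-t^2\tau/8\big)\big\rangle\le1\qquad(t\in\R).
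\end{equation}
Burkholder's inequality \cite{burkholder} bounds the $L^q$ norm of the square function of a martingale by $q-1$ times that of the martingale, for $q\ge2$. Thus
\begin{equation}\label{eq:burk}
\|\sqrt{\tau(\eta)}\|_q\le Cq\,\|\eta\|_q .
\end{equation}

Call $\eta$ \emph{normalized} if $\eta=Kf$, where $|f|\le1$ and $K$ is the identity or some $R_{ab}$. Then $|\av\eta|\le1$ and $\|\eta\|_p\le Cp$. Orthogonality of the increments and Eq.~\eqref{eq:bmo} give $\sum_{B'\subseteq B}|B'|\delta_{B'}^2\le C|B|$ for each box $B$. Bound $\tau^j$ by $j!$ times a sum over chains $B_1\supseteq\dots\supseteq B_j\ni x$, and sum from the smallest box outward. This yields $\av{\tau^j}\le j!\,C^j$, so
\begin{equation}\label{eq:tautail}
\|\tau\|_p\le Cp,\qquad\av{\mathrm e^{c\tau}}\le2 .
\end{equation}

\begin{lemma}\label{lem:exp}
Let $M$ be a sufficiently large integer, $q=M^{16}$ and $|\nu|\le M$. There is a polynomial map $\Psi$ on functions on $\Omega$, of degree at most $3M^{14}$, such that
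\begin{equation}
\|\Psi(\eta')-\mathrm e^{\iu\nu\eta}\|_M\le\mathrm e^{-M}+\mathrm e^{M^{15}}\|\eta'-\eta\|_q
\end{equation}
whenever $\eta$ is normalized, $\eta'$ is real and $\|\eta'-\eta\|_q\le1$. The threshold for $M$ depends only on $d$.
\end{lemma}

\begin{proof}
First let $\eta'=\eta$, and write $\tau=\tau(\eta)$. Put
\[
\Pi_1=\sum_{j\le4M^6}\frac{(\iu\nu\eta)^j}{j!},\qquad
\Pi_2=\sum_{j\le3M^6}\frac{(M^3\tau)^j}{j!},\qquad
\psi=\mathrm e^{-M^3\tau}\Pi_2\in[0,1].
\]
Termwise comparison with the exponential series, and Taylor's theorem, give
\[
\psi\le2^{3M^6}\mathrm e^{-M^3\tau/2},\qquad
1-\psi\le2^{-3M^6}\mathrm e^{M^3\tau},\qquad
|\Pi_1-\mathrm e^{\iu\nu\eta}|\le2^{-4M^6}\mathrm e^{2M|\eta|}.
\]
Use the second bound where $\tau\le M^3$, and Eq.~\eqref{eq:tautail} elsewhere, to obtain
\begin{equation}\label{eq:err1}
\|1-\psi\|_M\le\mathrm e^{-M^6}+2\mathrm e^{-cM^2}.
\end{equation}
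The first and third bounds, together with Eq.~\eqref{eq:hoeffding} for $t=\pm2M^2$, give
\begin{equation}\label{eq:err2}
\|\psi\,(\Pi_1-\mathrm e^{\iu\nu\eta})\|_M\le2^{-M^6}\big\langle\mathrm e^{2M^2|\eta|-M^4\tau/2}\big\rangle^{1/M}\le2^{1-M^6}\mathrm e^{2M}.
\end{equation}

It remains to replace the factor $\mathrm e^{-M^3\tau}$ in $\psi\Pi_1$ by a polynomial. The Laguerre polynomials satisfy $|L_j(y)|\le\mathrm e^{y/2}$ for $y\ge0$, and their generating function \cite{szego} gives
\[
\mathrm e^{-M^3\tau}=(1-r)\sum_{j\ge0}r^jL_j(\tau/M^2),\qquad r=\frac{M^5}{1+M^5}.
\]
Let $\Pi_3$ be the part of this series with $j\le M^{14}$. The remainder is at most $\mathrm e^{-M^9/2}\mathrm e^{\tau/(2M^2)}$. By Eq.~\eqref{eq:tautail}, its $2M$-norm is at most $2\mathrm e^{-M^9/2}$. Each monomial of $\Pi_1\Pi_2$ has at most $7M^6$ factors $\eta$ or $\tau$, so H\"older's inequality gives $\|\Pi_1\Pi_2\|_{2M}\le\mathrm e^{CM^6\log M}\le\mathrm e^{M^7}$. Therefore $\Psi=\Pi_1\Pi_2\Pi_3$ satisfies
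\begin{equation}\label{eq:err3}
\|\Psi(\eta)-\psi\Pi_1\|_M\le2\mathrm e^{M^7-M^9/2}.
\end{equation}
For large $M$, the errors in Eqs.~\eqref{eq:err1}--\eqref{eq:err3} sum to less than $\mathrm e^{-M}$.

The degree of $\Psi$ in $\eta$ is at most $10M^6+2M^{14}\le3M^{14}$. As a polynomial in $\eta$ and $\tau$, its coefficients have absolute sum at most $\mathrm e^{M+M^3}2^{M^{14}}\le\mathrm e^{M^{14}}$. Each monomial is a product of at most $3M^{14}$ factors $\eta$ or $\sqrt\tau$. By Eq.~\eqref{eq:burk}, each factor has $q$-norm at most $Cq^2$ for both $\eta$ and $\eta'$, and changes by at most $Cq\|\eta'-\eta\|_q$ in that norm. Since $3M^{15}\le q$, telescoping and H\"older's inequality give
\[
\|\Psi(\eta')-\Psi(\eta)\|_M\le\mathrm e^{CM^{14}\log M}\|\eta'-\eta\|_q\le\mathrm e^{M^{15}}\|\eta'-\eta\|_q .\qedhere
\]
\end{proof}

We now replace the relaxation by a trigonometric iteration. Let $\epsilon$ be small, fix $h=\lambda/L^2$, and put $H(\sigma,z)=z-hG(\sigma,z)$. Choose $n\le C\log(1/\epsilon)$ with $(1-h\lambda/2)^n\le\epsilon$, and set $\rho_0=1$ and $\rho_k=\rho_{k-1}^3/\epsilon$.

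For $k<n$, the function $H(\sigma,\Delta_{\rho_k}(z))$, with $\Delta_{\rho_k}$ applied to each variable, is periodic, Lipschitz and bounded by $C\rho_k$. For each pattern of $\sigma$, take a Fej\'er mean $H_k$ that is uniformly within $\epsilon$ of it. Then $|H_k|\le C\rho_k$, and the number of terms, the frequencies and the coefficients are at most $(\rho_k/\epsilon)^C$. Define $H_n$ in the same way from $\varphi$, with the bound $C\rho_n^2$. Put
\begin{equation}
\tilde z_0=0,\qquad f_{k+1}=H_k(\sigma,\tilde z_k)\quad(0\le k\le n),\qquad\tilde z_k=Pf_k\quad(1\le k\le n).
\end{equation}
By Eq.~\eqref{eq:lp}, $\|\tilde z_k\|_4\le C\rho_{k-1}$. By Eq.~\eqref{eq:triangle}, $\|f_{k+1}-H(\sigma,\tilde z_k)\|_2\le C\epsilon$ for $k<n$. The contraction in Eq.~\eqref{eq:contract} then gives $\|\tilde z_n-z^*\|_2\le C\epsilon$. In the last step, truncation changes the average of $\varphi$ by at most $C(1+\|\tilde z_n\|_3^3)/\rho_n\le C\epsilon$. With Eq.~\eqref{eq:cs}, we conclude that
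\begin{equation}\label{eq:trig}
|\av{f_{n+1}}-\Phi_0|\le C\epsilon .
\end{equation}

Each entry of $P$ is a combination of the identity and the $R_{ab}$. Consequently, there is an integer $M_*\ge1/\epsilon$, with $\log M_*\le C3^n\log(1/\epsilon)$, that has the following property. For $1\le k\le n$, every component of $f_{k+1}$ is a sum of at most $M_*$ terms with coefficients of modulus at most $M_*$. Each term is a pattern indicator times at most $C$ factors $\mathrm e^{\iu\nu\eta}$. Here $|\nu|\le M_*$, and $\eta=Kf$ is normalized, with $f$ a shifted component of $f_k$ divided by $C\rho_{k-1}\ge1$. For small $\epsilon$, $M_*$ also exceeds all the fixed constants below.

We claim that, for each integer $M\ge M_*$, every component of $f_k$ is approximated by a real polynomial field of degree at most $M^{a_k}$ in the occupations, with error at most $\mathrm e^{-M}$ in $\|\cdot\|_M$ for all decorations. Here $a_1=1$ and $a_{k+1}=32a_k+29$.

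The claim holds for $k=1$, since $f_1$ is a local function of $\sigma$. Suppose it holds for $k$, and use it with $q=M^{32}$ in place of $M$. By Eq.~\eqref{eq:lp}, each $\eta$ above has an approximation $\eta'$ of degree at most $M^{32a_k}$ with $\|\eta'-\eta\|_q\le Cq\,\mathrm e^{-q}$. Lemma~\ref{lem:exp}, with $M^2$ in place of $M$, then approximates $\mathrm e^{\iu\nu\eta}$ within $2\mathrm e^{-M^2}$ in $\|\cdot\|_{M^2}$, using degree at most $3M^{28+32a_k}$. Multiply the boundedly many factors, sum the terms and take real parts. By H\"older's inequality, the error in $\|\cdot\|_M$ is at most $CM_*^2\mathrm e^{-M^2}\le\mathrm e^{-M}$, and the degree is at most $M^{32a_k+29}$. This proves the claim.

Take $k=n+1$ and $M=M_*$. Since $a_{n+1}\le61^n$, Eq.~\eqref{eq:trig} shows that $\mathcal E_m(\Phi_0)\le C\epsilon$ for some $m$ with
\[
\log m\le61^n\log M_*\le\epsilon^{-C}.
\]
As $\mathcal E_m$ is nonincreasing in $m$, this proves Theorem~\ref{thm:rate}.

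\subsection{Small chemical contrast}\label{sec:small}

We prove Theorem~\ref{thm:small} by a small-amplitude expansion in the spirit of Ref.~\cite{tartar}. For every trial strain $Z\in\mathcal Z$, assumption (A2) gives
\begin{equation}\label{eq:residual}
0\le E(\sigma,Z)-\mathcal F_0\le\|PG(\sigma,Z)\|_2^2/(2\lambda).
\end{equation}
Let $\mathsf H$ be the derivative of $G$ with respect to $z$ at $\delta=0$, $z=0$. It is a finite-range convolution. Define the Green operator $\mathsf G=(P\mathsf HP+I-P)^{-1}P$. By (A2), the symbol of the operator being inverted is at least $\min(\lambda,1)$ at each rational wavevector, and by continuity at every $k\ne0$. Differentiating the inverse shows that the entries of $\mathsf G$ satisfy the hypotheses of Lemma~\ref{lem:cz}.

Put $Z=\sum_{j=1}^m\delta^jz_j$. The coefficient of $\delta^j$ in the Taylor expansion of $G(\sigma,Z)$ has the form $\mathsf Hz_j+N_j$. Here $N_j$ is a polynomial in shifts of $w,z_1,\dots,z_{j-1}$, of total weight $j$ when $w$ has weight $1$ and $z_i$ has weight $i$. Define $z_j=-\mathsf GN_j\in\mathcal Z$ recursively. Then $z_j$ has degree at most $j$ in the occupations, and Lemma~\ref{lem:cz} gives $\tn{z_j}_p<\infty$ for every $p<\infty$.

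The Taylor coefficients of $PG(\sigma,Z)$ vanish through order $m$, the constant term vanishing because $z^*=0$ at $\delta=0$. The pointwise Taylor remainders of $G$ and $V$ are at most $\delta^{m+1}$ times a polynomial in the values of the $|z_j|$ on a window. Hence $\|PG(\sigma,Z)\|_2\le C_m\delta^{m+1}$. Likewise, $E(\sigma,Z)$ is within $C_m\delta^{m+1}$ of its Taylor polynomial of order $m$ in $\delta$, which has degree at most $m$ in the occupations. Eq.~\eqref{eq:residual} completes the proof.

\subsection{A two/three-body example}\label{sec:example}

We prove Proposition~\ref{prop:nogo} using a two-scale laminate, a standard construction for composites \cite{milton}. Let $\av s=0$, and take the trial strain $Z=\delta P(sI)$, whose diagonal entries are $\delta R_{aa}s$. By Eq.~\eqref{eq:trace}, $\|P(sI)\|_2^2=\sum_a\av{sR_{aa}s}=1$, so the harmonic part of its energy is $\delta^2/2$. Since $|g'(t)|\le Ct^2$, Eq.~\eqref{eq:lp} gives $\|PG(\sigma,Z)\|_2\le C\delta^2$. Using $|g(t)-t^3|\le Ct^4$ and Eq.~\eqref{eq:residual}, we obtain, uniformly over these alloys,
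\begin{equation}\label{eq:cubic}
\mathcal F_0=\frac{\delta^2}2+\delta^3\sum_{a=1}^2\av{(R_{aa}s)^3}+O(\delta^4).
\end{equation}

Take the supercell $[0,3n^3)\times[0,4n)$. Let $\sigma_n$ have $s=1$ where $x_1<n^3$ or $x_2<n$, and $s=-1$ elsewhere, so that $\av s=0$. Let $\sigma_n'$ be given by $-s$. The pair correlations are $\frac14(1\pm\av{s(\cdot)s(\cdot+r)})$, so they agree in the two alloys. For a fixed window, all but a fraction $O(1/n)$ of its translates see a single species, and each species occupies half of the cell. The pattern frequencies therefore differ by $O(1/n)$.

Write $s=s_1+s_2$, where $s_1$ is the average of $s$ over $x_2$. Then $s_1$ takes the values $1$ and $-\frac12$ on fractions $\frac13$ and $\frac23$ of the cell. The remainder $s_2$ takes the values $0$, $\frac32$ and $-\frac12$ on fractions $\frac13$, $\frac16$ and $\frac12$. Since $s_1$ has mean zero and depends only on $x_1$, we have $R_{11}s_1=s_1$ and $R_{22}s_1=0$. Every Fourier mode of $s_2$ has $|q_2|\ge c/n$, so
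\[
\|R_{11}s_2\|_2^2\le Cn^2\|\nabla_1s_2\|_2^2\le C/n .
\]
Moreover, $R_{22}s_2=s_2-R_{11}s_2$. Together with the uniform bound in $\|\cdot\|_4$, this gives
\[
\sum_{a=1}^2\av{(R_{aa}s)^3}\ \longrightarrow\ \av{s_1^3}+\av{s_2^3}=\tfrac14+\tfrac12=\tfrac34 .
\]
This three-body tree count changes sign when $s$ is replaced by $-s$. By Eq.~\eqref{eq:cubic}, the two relaxed energies differ by $(\frac32+o(1))\delta^3+O(\delta^4)$, which exceeds $\delta^3$ for small $\delta$ and large $n$.

\end{document}
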